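# The Exact Trade-off Between Regret and Policy Updates in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of episodic reinforcement learning (RL) depends on the number $N$ of times the learner may update a deterministic policy. For $S$ states, $A$ actions and horizon $H$, we give an explicit integer $M\approx H(S-1)(A-1)$. We prove that, for **every** $N$, the minimax regret over $K$ episodes with unknown transitions and rewards is
$$K^{1/(2-2^{-\lfloor N/M\rfloor})}$$
up to a factor polynomial in $H,S,A$ and $\log K$. The regret is therefore linear with $M-1$ updates and of order $K^{2/3}$ with $M$ updates, and its exponent drops again at exactly $2M,3M,\dots$. The algorithm runs in polynomial time and fixes its update times in advance. If only actual policy changes are counted, we locate the $q$-th drop to within $q-1$ changes, and show that $\widetilde O(\sqrt K)$ regret costs $(M-1+o(1))\log_2\log K$ changes. For large problems, a second algorithm also attains the optimal dependence on $H,S,A$ on most of each step.

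## 1 Introduction

In applications such as clinical trials and recommendation, collecting one more episode is cheap, while approving and deploying a new policy is expensive. The number of deployments is often settled before learning begins. The practical question is then how much regret a given number of deployments forces.

Bai et al. (2019) introduced switching costs into RL theory and obtained $\sqrt K$ regret with logarithmically many switches. Qiao et al. (2022) found the order of the cost at two extremes. Sublinear regret takes $\Theta(HSA)$ switches, and $\widetilde O(\sqrt K)$ regret takes $\Theta(HSA\log\log K)$.

For bandits the whole curve is known. Simchi-Levi and Xu (2019) showed that with $k$ arms and $N\ge1$ switches, the regret exponent is
$$\beta_q:=\frac1{2-2^{-q}},\qquad q=\Big\lfloor\frac{N-1}{k-1}\Big\rfloor .$$
It descends the staircase $1,\frac23,\frac47,\frac8{15},\dots$. In an MDP, however, the learner does not know which policies play the role of arms. It must discover how to reach each state, and this discovery uses the same budget.

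| Result | Regret | Budget |
|---|---|---|
| APEVE (Qiao et al., 2022) | $\widetilde O(\sqrt{H^5S^2AK})$ | $O(HSA\log\log K)$ |
| Explore-First (Qiao et al., 2022) | $\widetilde O(H^2S^{2/3}A^{1/3}K^{2/3})$ | $2HSA$ |
| Lower bounds (Qiao et al., 2022) | if $o(K)$; if $\widetilde O(\sqrt K)$ | $\Omega(HSA)$; $\Omega(HSA\log\log K)$ |
| **Theorem 4.1** | $\widetilde O(\mathrm{poly}\cdot K^{\beta_q})$ | $qM$ updates |
| **Theorem 4.2** | $\Omega(K^{\beta_q}/\mathrm{poly})$ | fewer than $(q+1)M$ updates |
| **Theorem 4.4** (large problems) | $\widetilde\Theta(H(HSA)^{1-\beta_q}K^{\beta_q})$ | $qHSA$ to $(q+1-\gamma)HSA$ |

*Table 1. Results for deterministic policies. Here $q\ge1$ and $\gamma\in(0,1)$ are fixed, poly is a polynomial in $H,S,A$, and lower-order terms in $K$ are omitted.*

**Question 1.1.** *What is the best regret achievable in an unknown MDP with a given number of policy updates, and how many of those updates must be spent on discovering the transitions?*

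**Our contributions.** We show that discovery requires no extra updates. Let $M$ be the integer defined in (1) below.

- We find the regret exponent for all $S,A,H$ and every update budget $N$. It is $\beta_{\lfloor N/M\rfloor}$ (Theorems 4.1 and 4.2). The lower bound holds even if the transitions are known.
- For the global switching cost, we find the first threshold exactly and the $q$-th to within $q-1$. We also find the leading constant of the $\log\log K$ law (Corollary 4.3).
- For large problems, we determine the minimax regret up to logarithmic factors in all parameters, on most of each step (Theorem 4.4).
- Exactly $M$ policies are necessary and sufficient to identify a near-optimal policy with high confidence (Theorem 5.1).

**Why does the exact count matter?** A constant factor in the budget changes the exponent of the regret. For $S=10$, $A=4$ and $H=20$ we have $M=502$. The regret is linear with 501 updates, of order $K^{2/3}$ with 502, and of order $K^{4/7}$ with 1004. The earlier $K^{2/3}$ guarantee allows $2HSA=1600$ updates, at which point the optimal rate is already $K^{8/15}$.

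**Related work.** The closest works are Qiao et al. (2022) and Simchi-Levi and Xu (2019). From the former we take staged elimination, the multiplicatively accurate absorbing model, and the embedding of a bandit into an MDP, which we refine. From the latter we take the staircase, its lower-bound strategy for switches, and the idea of starting a stage with the last choice of the previous one. The stage lengths come from low-switching and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019).

Exploring by maximizing the probability of reaching each state goes back to Jin et al. (2020). Our variance argument follows Azar et al. (2017). Huang et al. (2022) study the order of the number of deployments needed for pure exploration. Zhang et al. (2024) obtain minimax regret for all $K$ with $O(HSA\log K)$ switches. Zhang et al. (2022) obtain it for large $K$ with $O(H+\log\log K)$ batches of *randomized* policies, each of which can mix many deterministic ones. To our knowledge, no earlier work matches upper and lower regret exponents for general MDPs at a fixed budget that permits learning.

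**A remark on technical novelty.** There is no budget for a preliminary exploration phase, so every policy must both discover transitions and collect the data needed for elimination. We introduce two procedures that do this.

The *pointer sweep* covers an unknown MDP with at most $M$ policies. It spends no policy on the first action at any state. Past the first few layers, it can typically skip one whole state per layer as well. Its pointers resemble those of a rotor walk (Priezzhev et al., 1996).

The *weighted sweep* builds a near-optimal experimental design online, with one irrevocable policy per state-action pair in each layer. Such designs were known to exist when the occupancy measures are given in advance (Zhang et al., 2022).

## 2 Problem Setup

**Episodic reinforcement learning.** The MDP has horizon $H\ge1$, $S\ge1$ states, $A\ge2$ actions and a fixed initial state. A *cell* $z=(h,s)$ is a state in layer $h$. Layer 1 consists of the initial cell $z_1$, and each later layer has $S$ cells. A *pair* is $x=(z,a)$.

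Playing $x$ yields a reward in $[0,1]$ with mean $r(x)$ and a next cell drawn from $P(\cdot|x)$. Both $r$ and $P$ are unknown. In layer $H$ we set $P(\cdot|x)=0$. Put
$$m=HSA,\qquad D=(A-1)\big(1+(H-1)S\big),\qquad \iota=2\ln(4mK/\delta).$$

**Values and regret.** As in Bai et al. (2019) and Qiao et al. (2022), a policy is a deterministic map from cells to actions. The learner may randomize its choice of policy. We write $V^\pi,V^\star,Q^\star$ for the usual value functions, and $d^\pi(z),d^\pi(x)$ for visitation probabilities. Let $\langle d,f\rangle=\sum_xd(x)f(x)$ and $\mathrm{gap}(z,a)=V^\star(z)-Q^\star(z,a)$. Then
$$\Delta(\pi):=V^\star(z_1)-V^\pi(z_1)=\langle d^\pi,\mathrm{gap}\rangle,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k).$$

**Updates and switches.** In a *deployment*, the learner chooses a policy and a number of episodes, and then runs them. The number of *updates* is the number of deployments minus one. The number of *switches*, or global switching cost, is $\sum_k\mathbb 1\{\pi_k\ne\pi_{k+1}\}$.

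A switch budget is more permissive, since the learner may inspect the data after each episode and keep its policy for free. Let $R_{\rm upd}(N,K)\ge R_{\rm sw}(N,K)$ be the minimax expected regrets of learners that never exceed $N$ updates and $N$ switches, respectively.

**The number $M$.** Let $M_0=1$ and
$$M_h=\begin{cases}A\,M_{h-1}&\text{if }M_{h-1}\le S,\\ \max\{SA,\;M_{h-1}+(S-1)(A-1)\}&\text{otherwise,}\end{cases}\qquad M:=M_H.\tag{1}$$
With $h_0=\lfloor\log_AS\rfloor+1$, we have $M=A^H$ if $H\le h_0$. Otherwise,
$$M=\max\{SA,\;A^{h_0}+(S-1)(A-1)\}+(H-h_0-1)(S-1)(A-1).$$
The first increment in (1) is $A-1$ and the others are at most $S(A-1)$. Hence $M\le D+1\le m$.

## 3 Algorithms and Explanation

Both learners run $q$ stages and then commit to one policy. They stop as soon as $K$ episodes have been played. We assume $K\ge m$, and stage $j$ uses the unit length
$$n_j=\big\lceil B^{2-2^{1-j}}\big\rceil,\qquad B=(K/m)^{\beta_q}.$$

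**Sweeps and reference models.** Each stage performs one *sweep* through the layers, using policies from a class $\Phi$ and only that stage's data.

At some point the sweep *freezes* layer $h$. For each pair $x$ in that layer, it records the current visit count $\nu^\circ(x)$. It defines $\widetilde P(\cdot|x)$ as the empirical transition row, with every entry observed fewer than $100H^2\iota$ times set to zero. The missing mass is absorbed.

Let $\tilde d^\pi$ denote visitation probabilities under $\widetilde P$, and let $w=\max_{\pi\in\Phi}\tilde d^\pi$ coordinatewise, on both cells and pairs. These quantities are available in layer $h$ once the earlier layers are frozen.

At the end of the sweep, $\nu(x)\ge\nu^\circ(x)$ denotes the final count. The model $(\hat r,\widehat P)$ is the ordinary empirical model, with zero rows for unvisited pairs. For absolute constants $C_1,C_2$ fixed in the proofs, put
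$$\rho(n)=\frac{2C_1m^7\iota}{\sqrt n},\qquad \varepsilon(n)=C_2\Big(\frac{H\iota}{\sqrt n}+\frac{m^8\iota^2}{n}\Big).$$

> **Algorithm 1: Staged Action Elimination**
>
> Start with $\mathcal A(z)$ equal to the full action set. Call a policy *admissible* if $\pi(z)\in\mathcal A(z)$ for all $z$, and let $\Phi$ be the class of admissible policies. For $j=1,\dots,q$:
>
> 1. Number the actions of each $\mathcal A(z)$. If the currently deployed action is still present, put it first.
> 2. Run Algorithm 2 with $n=n_j$. Repeat its last policy as needed to fill $M$ deployments of length $n_j$.
> 3. Compute the optimal values $\widehat V,\widehat Q$ of the empirical model over admissible actions.
> 4. Delete $a$ from $\mathcal A(z)$ if $w(z)\big(\widehat V(z)-\widehat Q(z,a)\big)>6\rho(n_j)$.
>
> Deploy any admissible policy for the remaining episodes.

> **Algorithm 2: Pointer Sweep**
>
> Set $g=0$ if $\sum_z(|\mathcal A(z)|-1)\le M-2$, and $g=\min\{H,h_0\}$ otherwise.
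>
> Each cell has a number of *marks* $\kappa(z)$, initially zero. Its *pointer* is its action number $\min\{\kappa(z)+1,|\mathcal A(z)|\}$.
>
> To *run a policy in round $h$*, replace its actions in all layers after $h$ by the current pointers and deploy it for $n$ episodes. Then, in each layer after $h$, add one mark to a cell visited most often in this deployment.
>
> 1. **Round $g$.** For each $(i_1,\dots,i_g)\in[A]^g$, starting with $(1,\dots,1)$, run the policy that takes action number $\min\{i_h,|\mathcal A(z)|\}$ at every cell $z$ of each layer $h\le g$. If $g=0$, this is one policy. Then freeze layers $1,\dots,g$.
> 2. **Rounds $h=g+1,\dots,H$.** For each cell $z$ in layer $h$ and each $i$ with $\max\{\kappa(z),1\}<i\le|\mathcal A(z)|$, run an admissible policy that maximizes $\tilde d^\pi(z)$ and takes action number $i$ at $z$. Then freeze layer $h$.

**Where the savings come from.** Every policy sends at least a $1/S$ fraction of its episodes to some cell of each later layer. Advancing that cell's pointer makes successive visitors test different actions, so a cell with $A$ marks needs no policy of its own. At an unmarked cell, all earlier policies took the first action. We will show that together they have sampled it often enough.

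The second learner gives its deployments different lengths. It uses a long deployment only when this doubles the coverage of many pairs.

> **Algorithm 3: Policy Elimination with Weighted Sweeps**
>
> Start with $\Phi$ equal to the class of all policies. For $j=1,\dots,q$:
>
> 1. Set $F=0$. Process the pairs one at a time in order of layers, freezing each layer after its last pair. To process $x$:
>    - For $\pi\in\Phi$ and $\omega\in[m]$, let $c(\pi,\omega)$ be the number of already processed pairs $y$ with $\omega\tilde d^\pi(y)>F(y)$.
>    - Among all $(\pi,\omega)$ with $c(\pi,\omega)\ge\omega-1$, choose one maximizing $\omega\tilde d^\pi(x)$.
>    - Deploy $\pi$ for $\omega n_j$ episodes.
>    - Add $\omega\tilde d^\pi(y)$ to $F(y)$ for $y=x$ and for all earlier pairs $y$.
> 2. Keep the policies $\pi\in\Phi$ with $\widehat V^\pi(z_1)\ge\max_{\pi'\in\Phi}\widehat V^{\pi'}(z_1)-2\varepsilon(n_j)$.
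>
> Deploy any policy of $\Phi$ for the remaining episodes.

## 4 Main Results

**Theorem 4.1 (Upper bound).** *Let $q\ge1$ and $K\ge m$. With probability at least $1-\delta$, Algorithm 1 has regret $O(q\,m^9\iota\,K^{\beta_q})$. It runs in polynomial time. In every run it makes at most $qM$ updates, at times fixed in advance, and at most*
$$q(M-1)+1+\min\{q-1,\;D-M+1\}$$
*switches.*

**Theorem 4.2 (Lower bound).** *Let $q\ge0$. Suppose a learner always makes fewer than $(q+1)M$ updates, or always makes at most $(q+1)(M-1)$ switches. Then its worst-case expected regret $R$ satisfies*
$$\max\{R,1\}\ge\frac{K^{\beta_q}}{256(q+1)^3M^3}.$$
*This holds even if the transitions are deterministic and known.*

**Corollary 4.3 (The trade-off).** *Fix $S,A,H$ and let $K\to\infty$.*

1. *For every $N\ge0$, $R_{\rm upd}(N,K)=\widetilde\Theta\big(K^{\beta_{\lfloor N/M\rfloor}}\big)$.*
2. *For $q\ge1$, $R_{\rm sw}(N,K)=\widetilde\Theta(K^{\beta_q})$ whenever*
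$$q(M-1)+1+\min\{q-1,D-M+1\}\le N\le(q+1)(M-1).$$
*Sublinear regret is possible if and only if $N\ge M$.*
3. *Regret $\widetilde O(\sqrt K)$ requires, and is achieved with, $(M+o(1))\log_2\log K$ updates or $(M-1+o(1))\log_2\log K$ switches.*

**Uniformity in the budget.** The factors hidden in part 1 are polynomial in $H,S,A,\log K$, uniformly in $N$. Indeed, $K^{\beta_q}\le\sqrt{2K}$ once $q\ge\log_2\log_2K$. Further stages are then unnecessary, and the usual $\Omega(\sqrt K)$ bandit lower bound applies.

**Dependence on $H,S,A$.** The factor $m^9$ is crude. Allowing $HSA$ policies per stage in place of $M$ gives the optimal factor. The ratio $HSA/M$ tends to one as $S$, $A$ and $H/\log S$ grow.

**Theorem 4.4 (Sharp rates).** *Let $q\ge1$.*

1. *If $K\ge m$, Algorithm 3 makes at most $qHSA$ updates. With probability at least $1-\delta$, its regret is*
$$O\big(q\iota^2\,H(HSA)^{1-\beta_q}K^{\beta_q}+q\iota^3m^9K^{1/3}\big).$$
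2. *For each $\gamma\in(0,1)$ there are $c,C>0$, depending only on $q$ and $\gamma$, with the following property. If $S$, $A$, $H/\log S$ and $K/m$ are all at least $C$, and $N\le(q+1-\gamma)HSA$, then*
$$R_{\rm sw}(N,K)\ge c\,H(HSA)^{1-\beta_q}K^{\beta_q}.$$

Since $\beta_q>1/2$, the first term in part 1 dominates after polynomially many episodes. In terms of $T=HK$, the minimax regret for budgets between $qHSA$ and $(q+1-\gamma)HSA$ is then $\widetilde\Theta\big((H^2SA)^{1-\beta_q}T^{\beta_q}\big)$, for both updates and switches.

## 5 Pure Exploration with the Fewest Policies

A single pointer sweep also settles how many policies are needed when exploration is not charged regret.

**Theorem 5.1.** *One run of Algorithm 2 with $n=\widetilde O(m^{16}/\epsilon^2)$ uses at most $M$ policies. With probability at least $1-\delta$, its data yield an $\epsilon$-optimal policy, both for the true rewards and for every reward function supplied afterwards.*

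*Conversely, let $\epsilon<1/2$ and $\delta<1/(2M)$. No learner that runs at most $M-1$ distinct policies can find an $\epsilon$-optimal policy for the unknown true rewards with probability $1-\delta$ on every MDP, however many episodes it uses.*

## 6 Proof Overview

Say that a sweep with unit $n$ *covers* $\Phi$ if
$$\nu^\circ(x)+\iota\ge\frac{n\,w(x)}{24m^2}\quad\text{for all pairs }x.\tag{2}$$
Appendix A defines an event $\mathcal G$ of probability at least $1-\delta$. On this event, a covering sweep evaluates every policy in $\Phi$ to accuracy $\rho(n)$. Theorem 4.1 then rests on two facts.

**Lemma 6.1 (Number of policies).** *Algorithm 2 makes at most $M$ deployments, and at most $M-1$ if $g=0$.*

**Lemma 6.2 (Coverage).** *On $\mathcal G$, Algorithm 2 covers the admissible policies.*

The first is a pigeonhole argument that reproduces recursion (1). For the second, an induction over layers would lose a factor $S^H$. We avoid this by cutting each trajectory at the last pair whose coverage is guaranteed directly.

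Theorem 4.4 rests on the following deterministic statement, where $0/0=0$.

**Lemma 6.3 (Online design).** *At the end of a weighted sweep, the chosen weights $\omega$ sum to at most $m(1+2\log_2m)$, and*
$$\sum_x\frac{\tilde d^\pi(x)}{F(x)}\le1+\ln m\quad\text{for all }\pi\in\Phi.$$
*Moreover, $F(x)\ge w(x)$ as soon as $x$ has been processed.*

For the lower bounds, we use recursion (1) again to build an MDP that is an $M$-armed bandit.

## 7 Conclusion and Future Works

The regret exponent of tabular RL with $N$ policy updates is $\beta_{\lfloor N/M\rfloor}$, whether or not the transitions are known.

Two questions remain open. For switch budgets, our bounds leave at most $q-1$ values of $N$ undecided at the $q$-th drop. Also, Algorithm 3 is not computationally efficient, and we do not know whether its optimal dependence on $H,S,A$ is attainable with exactly $qM$ updates.

## A Technical lemmas

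In Appendices A–D, $C$ denotes an absolute constant that may change from line to line. In each stage, let the $i$-th visit to $x$ read the $i$-th entry of an i.i.d. list of rewards and next cells. Let $\mathcal G$ be the event that the following hold in every stage.

- **(G1)** For every pair and every $\nu\in[K]$, let $Y$ be the reward, $V^\star$ of the next cell, or the indicator of a given next cell. The mean of the first $\nu$ samples of $Y$ is within $\sqrt{2\mathrm{Var}(Y)\iota/\nu}+\|Y\|_\infty\iota/\nu$ of $\mathbb EY$.
- **(G2)** At every time, each pair $x$ has been visited at least $\frac12\sum_kd^{\pi_k}(x)-\iota$ times. The sum is over the stage's episodes so far.
- **(G3)** A deployment of $\pi$ for $n$ episodes visits each cell $z$ at most $2nd^\pi(z)+\iota$ times.

Each instance of (G1) fails with probability at most $2e^{-\iota}$, by Bernstein's inequality. Each instance of (G3) fails with probability at most $e^{-\iota}$, by a Chernoff bound. For (G2) we use Lemma F.4 of Dann et al. (2017): adapted Bernoulli variables $X_k$ with conditional means $p_k$ satisfy
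$$\mathbb P\Big[\exists t:\sum_{k\le t}X_k<\tfrac12\sum_{k\le t}p_k-\iota\Big]\le e^{-\iota}.$$
At most $K$ stages and $K$ deployments are started, so $\mathbb P(\mathcal G^c)\le8m^2K^2e^{-\iota}\le\delta$. All statistical claims in Appendices A–D are made on $\mathcal G$.

**Lemma A.1.** *The probabilities under $P$ and $\widetilde P$ of any path that uses only nonzero entries of $\widetilde P$ are within a factor $3$. In particular, $\tilde d^\pi\le3d^\pi$. The true mass of the zero entries in row $x$ is at most $205SH^2\iota/(\nu^\circ(x)+\iota)$.*

*Proof.* Consider an entry observed $y$ times, and put $\mu=\nu^\circ(x)P(z'|x)$. By (G1), $|y-\mu|\le\sqrt{2\mu\iota}+\iota$, and hence $\mu\le2y+4\iota$.

If $y\ge100H^2\iota$, then $|y-\mu|\le\sqrt{6y\iota}+\iota\le y/(2H)$. Thus $P/\widetilde P\in[e^{-1/H},e^{1/H}]$ on this entry. Multiplying along a path proves the first claim.

Otherwise $\mu\le204H^2\iota$. The zero entries therefore have total mass at most $\min\{1,204SH^2\iota/\nu^\circ(x)\}$, which gives the last claim. ∎

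**Lemma A.2.** *Put $\bar\nu=\nu+\iota$. For every pair $x$ and every function $U$ from the next layer to $[0,H-1]$,*
$$|\hat r-r|(x)+|(\widehat P-P)U|(x)\le C\sqrt{\frac{\iota\,v_U(x)}{\bar\nu(x)}}+\frac{CSH\iota}{\bar\nu(x)},$$
*where $v_U(x)=1+\mathrm{Var}_{P(\cdot|x)}(V^\star)+S\cdot P(U-V^\star)^2(x)$. The left side is also at most*
$$u(x):=\min\big\{H,\;CH\sqrt{S\iota/\bar\nu(x)}\big\}.$$

*Proof.* The left side never exceeds $H$, so we may assume $\nu(x)\ge\iota$. Then $\bar\nu(x)\le2\nu(x)$. Apply (G1) to the reward and to $V^\star$. For $W=U-V^\star$, the indicator bounds and Cauchy–Schwarz give
$$|(\widehat P-P)W|\le\sqrt{2S\iota\,P(W^2)/\nu}+SH\iota/\nu.$$
This proves the first bound. The second follows from $v_U\le3SH^2$, treating the cases $S\iota\le\bar\nu$ and $S\iota>\bar\nu$ separately. ∎

**Lemma A.3.** *Suppose (2) holds, and let $\xi=C_1m^7\iota/n$ with $C_1$ large enough. For every $\pi\in\Phi$ and every function $f$ from pairs to $[0,H]$,*
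$$\langle d^\pi,f\rangle\le3\langle\tilde d^\pi,f\rangle+\xi,\qquad \langle d^\pi,u\rangle\le\rho(n).$$

*Proof.* Decompose by the first zero entry of $\widetilde P$ that a trajectory uses. By Lemma A.1 and (2), the probability of using one is at most
$$\sum_x3w(x)\frac{205SH^2\iota}{\nu^\circ(x)+\iota}\le \frac{Cm^3SH^2\iota}{n}.$$
The part of the trajectory before such an entry contributes at most $3\langle\tilde d^\pi,f\rangle$. The rest contributes at most $H^2$ times the displayed probability, which is at most $\xi$.

For the second claim, (2) gives
$$3\langle\tilde d^\pi,u\rangle\le\sum_xCH\sqrt{S\iota m^2w(x)/n}\le C_1m^7\iota/\sqrt n.$$
Adding $\xi$ gives at most $\rho(n)$. ∎

## B Proof of lemmas regarding the Pointer Sweep

**Proof of Lemma 6.1.** If $g=0$, the sweep makes at most $1+\sum_z(|\mathcal A(z)|-1)\le M-1$ deployments.

Otherwise, let $p_h$ be the number of deployments up to the end of round $h$, so that $p_g=A^g=M_g$. When round $h>g$ begins, each earlier deployment has placed exactly one mark in layer $h$. Thus $\sum_z\kappa(z)=p_{h-1}$, summing over that layer, and
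$$p_h-p_{h-1}\le\sum_z\big(A-\max\{\kappa(z),1\}\big)_+.$$

- If some cell has at least $A$ marks, this sum is at most $(S-1)(A-1)$.
- If no cell does, it is at most $\sum_z(A-\kappa(z))=SA-p_{h-1}$.

Hence $p_h\le\max\{SA,\;p_{h-1}+(S-1)(A-1)\}$. Since $M_{h-1}\ge A^{h_0}>S$, induction and (1) give $p_h\le M_h$. ∎

**Proof of Lemma 6.2.** If $n<2S\iota$, then (2) holds trivially, so assume $n\ge2S\iota$. Deleted pairs have $w=0$, so we consider only admissible pairs. Let $G(x)$ be the sum of $d^\pi(x)$ over the deployments made before the layer of $x$ is frozen.

Call a pair *free* if it is the first action at a cell that lies in a layer after $g$ and is never marked. Call all other admissible pairs *anchored*.

*Step 1: every anchored pair $y$ has $G(y)\ge w(y)/(4S)$.* There are three cases.

- Suppose $y$ lies in a layer at most $g$. Every admissible trajectory leading to $y$ agrees with one of the sequences of round $g$. Thus $G(y)\ge\max_{\pi\in\Phi}d^\pi(y)\ge w(y)/3$.
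- Suppose $y$ is action number $i\le\kappa(z)$ at a cell $z$. The deployment that gave $z$ its $i$-th mark took this action and visited $z$ at least $n/S$ times. By (G3), its probability of visiting $y$ is at least $(n/S-\iota)/(2n)\ge1/(4S)$.
- Otherwise $y$ receives a deployment of its own, with $\tilde d^\pi(y)=w(y)$. Then $G(y)\ge w(y)/3$.

*Step 2: free pairs.* Let $x$ be free. For an anchored pair $y$, let $f(y,x)$ be the sum, over all paths from $y$ to $x$ whose pairs after $y$ are all free, of the product of their true transition probabilities. Define $f(\varnothing,x)$ in the same way for paths from $z_1$ that consist entirely of free pairs.

Split the trajectories leading to $x$ according to their last anchored pair. Lemma A.1 gives
$$w(x)\le3f(\varnothing,x)+3\sum_{y\text{ anchored}}w(y)f(y,x).\tag{3}$$

Every deployment counted in $G(y)$ follows the pointers in all layers after both $g$ and the layer of $y$. At a cell that is never marked, the pointer is always the first action. These deployments therefore agree with every path counted in $f(y,x)$, and they are also counted in $G(x)$. Consequently,
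$$G(x)\ge G(y)f(y,x)\ge\frac{w(y)f(y,x)}{4S}.$$
The first deployment takes the first action everywhere, so also $G(x)\ge f(\varnothing,x)$. The right side of (3) has at most $m$ terms, and hence $w(x)\le12Sm\,G(x)$.

This last inequality also holds for anchored pairs, by Step 1. Finally, (G2) gives
$$\nu^\circ(x)+\iota\ge\frac{nG(x)}2\ge\frac{n\,w(x)}{24m^2}.\qquad∎$$

## C Proof of Theorem 4.1

**Lemma C.1.** *Algorithm 1 never deletes an optimal action. After stage $j$, every admissible policy has $\Delta(\pi)\le37m\rho(n_j)$.*

*Proof.* Assume inductively that no optimal action has been deleted before stage $j$, and write $\rho=\rho(n_j)$. Let $W(z)$ be the largest expected sum of $u$ from cell $z$ onward, over admissible policies in the true MDP.

Lemma A.2 and backward induction give $|\widehat V-V^\star|(z)\le W(z)$ and $|\widehat Q-Q^\star|(z,a)\le W(z)$ for admissible $a$.

Consider the admissible policy that maximizes the true probability of reaching $z$ and then attains $W(z)$. It reaches $z$ with probability at least $w(z)/3$. Lemmas 6.2 and A.3 therefore give $w(z)W(z)\le3\rho$. It follows that
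$$w(z)\big|\widehat V(z)-\widehat Q(z,a)-\mathrm{gap}(z,a)\big|\le6\rho.$$
So optimal actions survive, and every surviving action has $w(z)\,\mathrm{gap}(z,a)\le12\rho$. For a surviving policy, Lemma A.3 now gives
$$\Delta(\pi)\le3\sum_zw(z)\,\mathrm{gap}(z,\pi(z))+\xi\le37m\rho.\qquad∎$$

**Regret.** Extend the schedule to $n_{q+1}=\lceil K/m\rceil$. Since $B\ge1$,
$$n_1\le2B,\qquad n_{j+1}\le2B\sqrt{n_j},\qquad n_{j+1}\le2\sqrt B\,n_j.\tag{4}$$
Stage $j$ lasts at most $mn_j$ episodes, and the final deployment lasts at most $mn_{q+1}$. Thus
$$\mathrm{Regret}(K)\le Hmn_1+\sum_{j=1}^qmn_{j+1}\cdot37m\rho(n_j)=O(q\,m^9\iota B),$$
and $B\le K^{\beta_q}$.

**Updates and computation.** There are $qM$ deployments of predetermined length, followed by a final one. All optimizations are dynamic programs, and round $g$ enumerates $A^g\le SA$ sequences.

**Switches.** Each stage contains at most $M-1$ internal switches. Its first policy equals the previously deployed one unless an action has just been deleted. A stage $j\ge2$ therefore costs $M$ switches only if a deletion has just occurred and its sweep makes $M$ deployments.

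By Lemma 6.1, the latter requires $\sum_z(|\mathcal A(z)|-1)\ge M-1$. This means that at most $D-M+1$ actions have been deleted in total. Hence at most $\min\{q-1,D-M+1\}$ stages cost $M$ switches, and the others cost at most $M-1$. The final deployment adds at most one switch. ∎

## D Proof of Theorem 4.4, part 1

**Proof of Lemma 6.3.** The weight $\omega=1$ is always allowed, so $F(x)\ge w(x)$ once $x$ has been processed.

We claim that $c(\pi,\omega)\le\omega-1$ at all times, for all $\pi\in\Phi$ and $\omega\in[m]$. This holds initially. Since $F$ only increases, processing $x$ can add only $x$ itself to the count.

- If the count was at most $\omega-2$, it remains at most $\omega-1$.
- If it was $\omega-1$, then $(\pi,\omega)$ was a candidate. So $F(x)\ge\omega\tilde d^\pi(x)$, and $x$ is not counted.

By the claim, the $\omega$-th largest of the ratios $\tilde d^\pi(x)/F(x)$ is at most $1/\omega$. Their sum is therefore at most $1+\ln m$.

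A chosen weight $\omega$ more than doubles $F(y)$ for at least $\omega-1$ processed pairs $y$, all of which have $w(y)>0$. For a processed pair, $w(y)\le F(y)\le m^2w(y)$ throughout. Each pair is thus doubled at most $2\log_2m$ times, and $\sum(\omega-1)\le2m\log_2m$. ∎

By Lemma A.1 and (G2), a weighted sweep satisfies (2), and its final counts satisfy $\bar\nu\ge nF/6$. Lemma 6.3 gives
$$\langle\tilde d^\pi,1/\bar\nu\rangle\le6\iota/n\quad\text{for all }\pi\in\Phi.\tag{5}$$

**Lemma D.1.** *After a weighted sweep with unit $n$, every $\pi\in\Phi$ satisfies*
$$|\widehat V^\pi(z_1)-V^\pi(z_1)|\le\Delta(\pi)/4+\varepsilon(n).$$

*Proof.* Let $e=\hat r-r+(\widehat P-P)\widehat V^\pi$. Unrolling the Bellman equations shows that $\widehat V^\pi(z)-V^\pi(z)$ is the expected sum of $e$ from $z$ onward under $\pi$ and $P$.

Let $z_h,x_h$ be the random cell and pair in layer $h$. Since $|e|\le u$, Lemma A.3 gives $\mathbb E_\pi|\widehat V^\pi-V^\pi|(z_h)\le\rho(n)$. Also $\mathbb E_\pi(V^\star-V^\pi)(z_h)\le\Delta(\pi)$. Hence
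$$\langle d^\pi,P(\widehat V^\pi-V^\star)^2\rangle\le H^2\big(\Delta(\pi)+\rho(n)\big).$$
Next, telescoping and $V^\star(z_h)\ge PV^\star(x_h)$ give
$$\langle d^\pi,\mathrm{Var}(V^\star)\rangle\le\sum_h\mathbb E_\pi\big[V^\star(z_h)^2-(PV^\star(x_h))^2\big]\le2H\sum_h\mathbb E_\pi\big[V^\star(z_h)-PV^\star(x_h)\big]\le2H^2.$$
With $U=\widehat V^\pi$ in Lemma A.2, we obtain $\langle\tilde d^\pi,v_U\rangle\le9H^2+3SH^2(\Delta(\pi)+\rho(n))$.

Lemmas A.2 and A.3, Cauchy–Schwarz and (5) now yield
$$\langle d^\pi,|e|\rangle\le\frac{CH\iota}{\sqrt n}\Big(1+\sqrt{S\Delta(\pi)}+\sqrt{S\rho(n)}\Big)+\frac{CSH\iota^2}{n}+\xi.$$
The term containing $\Delta(\pi)$ is at most $\Delta(\pi)/4+CSH^2\iota^2/n$. Using $\sqrt{S\rho}\le1+S\rho$, all terms other than $\Delta(\pi)/4$ sum to at most $\varepsilon(n)$ when $C_2$ is large enough. ∎

Suppose $\Phi$ contains an optimal policy, and write $\varepsilon=\varepsilon(n_j)$. By Lemma D.1, every estimate is at most $V^\star(z_1)+\varepsilon$, and the estimate of the optimal policy is at least $V^\star(z_1)-\varepsilon$. The optimal policy therefore survives. Any survivor satisfies
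$$V^\star(z_1)-\tfrac34\Delta(\pi)+\varepsilon\ge V^\star(z_1)-3\varepsilon,$$
so $\Delta(\pi)\le6\varepsilon$.

By Lemma 6.3, stage $j$ lasts at most $2m\iota n_j$ episodes. Using (4),
$$\mathrm{Regret}(K)\le2m\iota Hn_1+12m\iota\sum_{j=1}^qn_{j+1}\varepsilon(n_j)=O\big(q\iota^2HmB+q\iota^3m^9\sqrt B\big).$$
Here $mB=m^{1-\beta_q}K^{\beta_q}$ and $\sqrt B\le K^{1/3}$. Each stage has at most $m$ deployments, so there are at most $qm$ updates. ∎

## E Proof of lower bounds

**Lemma E.1.** *There is a deterministic transition kernel with $M$ distinguished pairs, called arms, such that every policy visits exactly one arm and every arm is visited by some policy.*

*Proof.* We construct $M_h$ arms within the first $h$ layers. For $h=1$, take the $A$ pairs at $z_1$. For $h\ge2$ there are three cases.

1. Suppose $M_{h-1}\le S$. All arms lie in layer $h-1$. Send them to distinct cells, and let the $AM_{h-1}$ pairs at those cells be the new arms.
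2. Suppose $M_{h-1}>S$ and $SA>M_{h-1}+(S-1)(A-1)$. This can happen only for $h=h_0+1$, when all arms still lie in layer $h-1$. Map them onto the $S$ cells of layer $h$, and let all $SA$ pairs there be the new arms.
3. Otherwise, send $S-1$ arms of layer $h-1$ to distinct cells, and replace each of these arms by the $A$ pairs at its cell. Send all other pairs of layer $h-1$ to the remaining cell, which carries no arm.

In case 3 the required $S-1$ arms exist. Either all $M_{h-1}>S$ arms lie in layer $h-1$, or the previous step was also case 3 and created $(S-1)A$ arms there. Each case preserves both properties and gives the count in (1). ∎

Give the arms Bernoulli rewards and all other pairs reward zero. The MDP is then an $M$-armed bandit, and changing the arm requires changing the policy.

Now fix a learner for a $k$-armed Bernoulli bandit, $k\ge2$. Let $R\ge1$ bound its expected regret on every instance, and let $\mathbb P_0$ be its law when all means are $1/2$. For an arm $x$, define two events.

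- $\mathsf{Neglect}(x,c,\ell)$: the learner spends at least $\ell$ rounds on other arms while $x$ has been pulled at most $c$ times.
- $\mathsf{Commit}(x,c,\ell)$: at a time when $x$ has been pulled at most $c$ times, the learner becomes bound to pull it for the next $\ell$ rounds. It becomes bound either by announcing a deployment or by using its last switch.

**Lemma E.2.** *If $0<\eta\le1/4$ and $\ell\ge R\sqrt{2c+1}/\eta^2$, each of these events has $\mathbb P_0$-probability at most $2\eta$.*

*Proof.* Both events are determined by the learner's randomness, the rewards of the other arms, and the first $\lfloor c\rfloor$ rewards of $x$. Change the mean of $x$ by $\theta=\eta/\sqrt{2c+1}$, upward for $\mathsf{Neglect}$ and downward for $\mathsf{Commit}$.

The Kullback–Leibler divergence per sample is $-\frac12\ln(1-4\theta^2)\le4\theta^2$. By Pinsker's inequality, the probability of the event changes by at most $\theta\sqrt{2c}\le\eta$. In the changed instance the event forces regret at least $\theta\ell$, so its probability there is at most $R/(\theta\ell)\le\eta$. ∎

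For $\lambda>0$, define
$$t_0=0,\qquad \ell_j=\Big\lceil R\sqrt{2\lambda t_{j-1}+1}\,/\eta^2\Big\rceil,\qquad t_j=t_{j-1}+\ell_j.$$
Put $b=\max\{1,2\lambda R/\eta^2\}$ and $p=q+1$. Then $\lambda t_j\le y_j$, where $y_1=b$ and $y_j=y_{j-1}+2b\sqrt{y_{j-1}}$. Induction gives $\sqrt{y_j}\le jb$, and so $y_j\le(j+1)b\sqrt{y_{j-1}}$. Iterating,
$$\lambda t_p\le\big((p+1)b\big)^{2-2^{1-p}}=\big((p+1)b\big)^{1/\beta_q}.\tag{6}$$

**Proof of Theorem 4.2.** Take $k=M$, $\lambda=1$ and $\eta=1/(8pk)$, and let $R$ be the larger of $1$ and the worst-case regret. By Lemma E.2, with $\mathbb P_0$-probability at least $1/2$, none of the $2pk$ events $\mathsf{Neglect}(x,t_{j-1},\ell_j)$ and $\mathsf{Commit}(x,t_{j-1},\ell_j)$ with $j\le p$ occurs. Fix such a run, and suppose for contradiction that $K>kt_p$.

*Updates.* Since no $\mathsf{Commit}$ event occurs, induction shows that an arm has at most $t_j$ pulls after its $j$-th deployment, for $j\le p$.

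Each arm ends with more than $t_{p-1}$ pulls, since otherwise it is neglected for at least $K-t_{p-1}\ge\ell_p$ rounds. Each arm therefore has at least $p$ deployments. As $K>kt_p$, some arm has at least $p+1$. The run makes at least $pk$ updates, which exceeds the budget.

*Switches.* Since no $\mathsf{Neglect}$ event occurs, every arm is pulled in each interval $(t_{j-1},t_j]$ with $j\le p$. Each interval thus contains at least $k-1$ switches.

If the budget is at most $p(k-1)$, each interval contains exactly $k-1$ switches and the budget is exhausted. The last switch then moves to an arm not yet pulled in the $p$-th interval, which has at most $t_{p-1}$ pulls. The learner is bound to it for at least $K-t_p\ge\ell_p$ rounds. This is an excluded $\mathsf{Commit}$ event.

In both cases we conclude that $K\le kt_p$. By (6),
$$(K/k)^{\beta_q}\le(p+1)b\le256p^3k^2R,$$
which proves the theorem. ∎

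**Proof of Theorem 4.4, part 2.** Let $\eta=\gamma/(10p)$, $H'=H-\lceil\eta H\rceil$ and $h_1=\lceil\log_AS\rceil$. Reserve two absorbing states, *good* and *bad*, and call the other states *live*. Build the MDP as follows.

- The first $h_1$ layers form a deterministic tree that reaches every live state. Surplus actions duplicate existing edges.
- In layers $h_1+1,\dots,H'-1$, action 1 keeps the current live state and the other actions are arms. In layer $H'$, all actions at live states are arms.
- Arm $x$ leads to the good state with probability $\mu_x$, and to the bad state otherwise.
- The only reward is 1 per step in the good state after layer $H'$.

This is a $k$-armed Bernoulli bandit whose regret is multiplied by $H-H'\ge\eta H$. For $C$ large enough,
$$m\ge k\ge(S-2)(A-1)(H'-h_1)\ge(1-2\eta)m.$$

Let $R$ be the larger of $1$ and the learner's worst-case bandit regret, and take $\lambda=1/(\eta k)$. Suppose $t_p\le K$. At time $t_{j-1}$, at most $\eta k$ arms have more than $\lambda t_{j-1}$ pulls. Any other arm that is not pulled in $(t_{j-1},t_j]$ triggers $\mathsf{Neglect}(x,\lambda t_{j-1},\ell_j)$.

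By Lemma E.2, each interval therefore contains at least $(1-3\eta)k$ distinct arms in expectation. The expected number of switches is at least
$$p\big((1-3\eta)k-1\big)\ge p(1-6\eta)m>(p-\gamma)m\ge N,$$
which is impossible.

Hence $t_p>K$, and (6) gives $(p+1)b\ge(\lambda K)^{\beta_q}\ge(K/m)^{\beta_q}$. For $C$ large enough this forces $b>1$, and then
$$R\ge\frac{\eta^3k}{2(p+1)}\Big(\frac Km\Big)^{\beta_q}>1.$$
So $R$ is the worst-case bandit regret itself. Multiplying by $\eta H$ completes the proof. ∎

## F Proof of Corollary 4.3 and Theorem 5.1

**Proof of Corollary 4.3.** Parts 1 and 2 follow from Theorem 4.1 with $\delta=1/K$, Theorem 4.2, and the trivial upper bound $HK$.

For the upper bound in part 3, take $q=\lceil\log_2\log_2K\rceil$. For the lower bound, suppose the regret is at most $\sqrt K(\log K)^a$ for a constant $a$. Let $q$ be the least integer for which Theorem 4.2 applies to the budget. Since $\beta_q\ge\frac12+2^{-q-2}$,
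$$K^{2^{-q-2}}\le256(q+1)^3M^3(\log K)^a.$$
This implies $q\ge(1-o(1))\log_2\log K$. By the minimality of $q$, the budget is at least $qM$ updates, or more than $q(M-1)$ switches. ∎

**Proof of Theorem 5.1.** Run one sweep with all actions admissible, using $K=Mn$ in the definition of $\iota$. Lemma 6.1 bounds the number of policies.

By Lemma A.2, the Bellman residual of any policy's empirical value function is at most $u$. This holds for the estimated rewards and for any supplied rewards in $[0,1]$. By Lemmas 6.2 and A.3, every policy is then evaluated to accuracy $\rho(n)\le\epsilon/2$. An empirically optimal policy is therefore $\epsilon$-optimal.

For the converse, use Lemma E.1 and give every arm the deterministic reward $1/2$. Some arm $x$ is left untested with probability at least $1/M$. On that event, the learner behaves identically if the reward of $x$ is changed to $0$ or to $1$. A correct output must avoid $x$ in the first instance and visit it in the second. The learner thus fails with probability at least $1/(2M)$ on one of the two. ∎
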